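\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\ga}{\gamma}
\newcommand{\state}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\slope}{slope}
\allowdisplaybreaks

\title{Exact Worst-Case Loss and Critical Discount Factor of\\ Multi-Step Primal-Dual Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step primal-dual actor-critic trains one stationary policy on rollouts of length $n$ that end in a critic. We ask how good this policy is when the critic is close to the optimal value function, and we determine the worst-case ratio of policy loss to critic error exactly, for every $n$ and every discount factor $\ga$. The ratio never decreases with $n$. It is finite for all $\ga$ when $n\le3$. For $n\ge4$ it is finite exactly when $\ga<\ga_n$, where $\ga_4\approx0.755$ and $\ga_n$ decreases to $1/\sqrt2$. The same ratio governs stationary points of the dual problem, its global maximizers, and exact saddle points with linear critics. We also prove that the Polyak-\L{}ojasiewicz condition for the dual variables holds at the optimal critic of every MDP if and only if $\ga\le\ga_n$. Finally, differentiating only the first two actions of each rollout gives a ratio that is always finite and decays geometrically in $n$, while differentiating three can fail.
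\end{abstract}

\section{Introduction}

Actor-critic methods rest on the premise that an accurate critic yields a good actor. For one-step updates this is a classical theorem: a policy that is greedy for a critic within $\epsilon$ of the optimal value function $V^*$ loses at most $2\ga\epsilon/(1-\ga)$ \citep{singh1994}. The bound involves neither the number of states nor the distribution from which they are sampled.

In the primal-dual formulation of \citet{dai2018}, the critic estimates $V^*$ itself, and the dual player chooses a restart distribution and a policy. To reduce the effect of critic error, the one-step Bellman residual is replaced by an $n$-step residual. \citet{dong2022} study gradient descent ascent on this objective. They assume a Polyak-\L{}ojasiewicz (PL) condition for the dual variables and measure progress by the gradient of the envelope function, which depends on the critic alone. Neither work bounds the loss of the policy in terms of the error of the critic.

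We study whether the premise survives the passage to $n$ steps: \textit{if the critic is nearly right and the dual player has converged, is the actor nearly optimal?} The theory of lookahead suggests that longer rollouts should help, by a factor $\ga^{n-1}$. However, the dual player must use the \textit{same} policy at every step of the rollout. A state that is usually met early is judged on a long horizon, and a state that is usually met late is judged on a short one. The mistakes made at such states can justify one another.

In this paper, we compute the cost of this effect exactly (Theorem \ref{thm:main}). For $\ga\le(\sqrt5-1)/2$, all rollout lengths have the one-step guarantee. Above that value, every $n\ge2$ is strictly worse. For $n\ge4$, the guarantee disappears at an explicit discount factor $\ga_n<0.755$. Beyond it, a critic error that is exponentially small in the number of states can cost a constant fraction of the value range, even when the dual problem has a unique stationary point and is solved exactly. The same threshold decides the PL condition at $V^*$ (Theorem \ref{thm:pl}). Below the threshold, we obtain a guarantee for dual ascent that allows any critic approximation and needs no PL assumption (Corollary \ref{cor:alg}).

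The analysis also shows how to change the update. If the last actions of each rollout are not differentiated, the benefit of lookahead returns, and we again find the exact constant (Theorem \ref{thm:trim}).

\section{Related Works}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Policy extracted from the critic & Loss per unit of critic error\\
\midrule
(1) & One-step greedy & $\ga/(1-\ga)$\\
(2) & First action of an optimal time-dependent $n$-step plan & at most $\ga^n/(1-\ga)$\\
(3) & $n$-step optimal from all states at once, if such a policy exists & at most $\ga^n/(1-\ga^n)$\\
This work & Stationary point or maximizer of the $n$-step Lagrangian & exactly $K_n(\ga)$ in (\ref{eq:K})\\
\bottomrule
\end{tabular}
\caption{Known guarantees and ours, with critic error measured in the span seminorm. (1) \citep{singh1994}; (2) \citep{bertsekas2019}; (3) \citep{sun2018}.}
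\end{table}

\paragraph{Loss Bounds for Lookahead Policies}
The closest result is that of \citet{sun2018}. They optimize a policy for $n$ steps against an approximation of $V^*$, and their bound assumes that one policy is optimal for this objective from every state. A stationary policy with that property need not exist. We determine what holds without the assumption. \citet{efroni2018} analyze multi-step greedy policies defined through time-dependent plans or geometric horizons, where this difficulty does not arise. \citet{scherrer2012} show that non-stationary policies improve the bounds of approximate dynamic programming. Like their tightness example and that of \citet{hansson2026}, our examples are chains of near-ties. The new feature is that different states break their ties on different horizons.

\paragraph{Landscape of Policy Optimization}
Under state coverage, the infinite-horizon tabular objective has no suboptimal stationary points \citep{agarwal2021,bhandari2024}. The same holds for finite horizons with time-dependent policies \citep{bhandari2024,hu2026}. \citet{deweese2026} obtain near-optimal stationary points in restricted classes by holding a sampled deterministic policy fixed for several steps, which is a different objective and involves no terminal critic. It is known that hiding the remaining time from a policy causes aliasing \citep{pardo2018}, that non-geometric discounting is time-inconsistent \citep{strotz1955}, and that time-inconsistent agents can pay exponentially more than necessary \citep{kleinberg2014}. In our setting, the objective at $V^*$ is maximized by the optimal policy on all horizons simultaneously, so truncation introduces no bias there.

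\paragraph{Analysis of Primal-Dual Actor-Critic}
\citet{dai2018} establish duality for the multi-step Lagrangian. One-sided PL conditions are a standard tool in minimax optimization \citep{nouiehed2019}, and \citet{dong2022} leave their verification for this Lagrangian to future work. To our knowledge, the loss of its dual solutions has not been characterized before. Our proofs are self-contained.

\section{Preliminaries}

Consider a Markov decision process (MDP) with a finite state space $\state$, a finite action set at each state, transition probabilities $P_{s,a}$, rewards $R(s,a)$, discount factor $\ga\in(0,1)$ and initial distribution $\mu$. Distributions are row vectors. A stationary, possibly randomized, policy $\pi$ has transition matrix $P_\pi$, reward vector $R_\pi$, Bellman operator $T_\pi V=R_\pi+\ga P_\pi V$ and value $V^\pi$. We fix a deterministic optimal policy $\pi^*$ and write
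\[
\loss(\pi)=\|V^*-V^\pi\|_\infty\,,\qquad
\err(V)=\max_s\,(V-V^*)(s)-\min_s\,(V-V^*)(s)\,.
\]
In particular, $\err(V)\le2\|V-V^*\|_\infty$.

The multi-step Lagrangian of \citet{dai2018} and \citet{dong2022}, whose $k$ is our $n-1$, is
\begin{equation}\label{eq:L}
L(V,z)=(1-\ga^n)\,\mu V+\alpha\,(T_\pi^nV-V)\,,\qquad z=(\alpha,\pi)\,.
\end{equation}
The critic $V$ minimizes, and the restart distribution $\alpha$ and the policy $\pi$ maximize. As in the implementation of \citet{dai2018}, a fraction $\tau$ of the restarts is drawn from $\mu$. The dual domain and the envelope function are thus
\[
\Z=\{(\alpha,\pi):\ \alpha\in\Delta(\state),\ \alpha\ge\tau\mu\}\,,\qquad \Phi(V)=\max_{z\in\Z}L(V,z)\,.
\]
When $\tau\le1-\ga^n$, the distribution $\alpha^*=(1-\ga^n)\mu(I-\ga^nP_{\pi^*}^n)^{-1}$ is feasible. Since $L(V,\alpha^*,\pi^*)=\Phi(V^*)$ for all $V$, the envelope is then minimized at $V^*$. When $\tau=1$, the dual problem is $n$-step policy optimization from a fixed distribution.

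\section{Dual Ascent with an Arbitrary Critic}

To isolate the effect of the rollout length, we let the dual player optimize directly over $\Z$, so that the actor has no approximation error. Algorithm \ref{alg} is the resulting method. Its critic may use any nonlinear parametrization and any update rule, including adaptive stochastic gradient steps. We write $\|\cdot\|$ for the Euclidean norm.

\begin{algorithm}[ht]
\caption{Projected dual ascent}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step size $\eta_z$, dual point $z_1\in\Z$, critic $V_1$
\FOR{$k=1,\dots,N$}
\STATE $z_{k+1}=(\alpha_{k+1},\pi_{k+1})=\mathrm{Proj}_{\Z}\big(z_k+\eta_z\nabla_zL(V_k,z_k)\big)$
\STATE Choose $V_{k+1}$ by any rule
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main theorems concern the points at which such a method can stop. They therefore apply equally to other solvers of the dual problem.

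\section{Convergence Analysis}

We need one assumption, which is in force throughout.

\begin{asmp}[Positive restarts]\label{asmp}
We have $\tau\in(0,1]$ and $\nu:=\tau\min_s\mu(s)>0$.
\end{asmp}

Without it, a dual maximizer may restart from a single state and act arbitrarily at the states it does not visit, even for $n=1$.

\begin{defn}[Stationarity and PL condition]
Let
\[
\gap(V,z)=\max_{z'\in\Z}\langle\nabla_zL(V,z),z'-z\rangle\,,\qquad
\slope(V,z)=\sup_{z'\in\Z\setminus\{z\}}\frac{\langle\nabla_zL(V,z),z'-z\rangle_+}{\|z'-z\|}\,,
\]
with $\sup\emptyset=0$. We call $z$ stationary for $V$ if $\gap(V,z)=0$. The PL condition holds at $V$ if there is $\kappa>0$ with $\frac12\slope(V,z)^2\ge\kappa\,(\Phi(V)-L(V,z))$ for all $z\in\Z$.
\end{defn}

The slope is the usual replacement for the gradient norm on a constrained domain. For $n=1$, the policy at a stationary point is greedy and the classical bound applies, so from now on $n\ge2$. Put
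\[
m=\lfloor n/2\rfloor-1\,,\qquad p_n(\ga)=\sum_{i=1}^m\ga^{2i}+\ga^{2m+1}\,,\qquad \varphi=\frac{\sqrt5-1}{2}\,.
\]
Let $\ga_n\in(0,1]$ be the positive root of $p_n(\ga)=1$, and define
\begin{equation}\label{eq:K}
K_n(\ga)=
\begin{cases}
\dfrac{\ga}{1-\ga}\,, & \ga\le\varphi\,,\\[2ex]
\dfrac{\ga^2}{(1-\ga^2)(1-p_n(\ga))}\,, & \varphi<\ga<\ga_n\,,\\[2ex]
\infty\,, & \ga\ge\ga_n\,.
\end{cases}
\end{equation}
With $\rho=\ga/(1-\ga^2)$, we have $p_n=\ga\rho-(\rho-1)\ga^{2m+1}$. For $\ga>\varphi$, that is, for $\rho>1$, this increases with $m$ to $\ga^2/(1-\ga^2)$. Hence $K_n$ is nondecreasing in $n$, $\ga_2=\ga_3=1$, and $\ga_n$ decreases to $1/\sqrt2$.

\begin{thm}\label{thm:main}
The worst-case ratio of policy loss to critic error is $K_n(\ga)$, in the following sense.
\begin{enumerate}
\item[(a)] Let $\ga<\ga_n$. For every MDP, every critic $V$ and every $z=(\alpha,\pi)\in\Z$,
\[
\loss(\pi)\le K_n(\ga)\err(V)+\frac{H_n}{\nu}\gap(V,z)\,,\qquad
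H_n=\frac{n}{2(1-\ga)(1-\max\{\ga,p_n\})}\,.
\]
\item[(b)] Let $\ga$, $\tau$ and $K<K_n(\ga)$ be arbitrary. There are a deterministic MDP with at most two actions per state and a critic $V$ with $\err(V)>0$ that has exactly one stationary point $z=(\alpha,\pi)$. This point maximizes $L(V,\cdot)$, and
\[
\loss(\pi)>K\err(V)\,,\qquad \mu(V^*-V^\pi)>\ga^nK\err(V)\,.
\]
Moreover, $(V,z)$ is a saddle point of $L$ on $\mathcal F\times\Z$ for a linear space $\mathcal F\subseteq\mathbb R^\state$ of codimension at most one that contains the constants.
\end{enumerate}
\end{thm}

At a stationary point, the bound in (a) depends on neither $\nu$ nor $|\state|$. For $n\in\{2,3\}$ it is of order $(1-\ga)^{-2}$, compared with $(1-\ga)^{-1}$ for $n=1$. For fixed $n$ and $\ga>\ga_n$, the proof of (b) gives rewards in $[-1,0]$, a critic error of $\exp(-\Omega(|\state|))$, and a loss of at least $\ga/(2(1-\ga^2))$.

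These examples have small $\nu$, and they must. Comparing a global maximizer with $(\alpha,\pi^*)$ gives $\loss(\pi)\le\ga^n\err(V)/(\nu(1-\ga^n))$. Since $\nu\le1/|\state|$, that estimate deteriorates on large state spaces. Theorem \ref{thm:main} says exactly when the dependence on $\nu$ can be removed.

The next theorem treats the exact critic.

\begin{thm}\label{thm:pl}
The PL condition holds at $V^*$ in every MDP with discount factor $\ga$ if and only if $\ga\le\ga_n$. If $\ga>\ga_n$, there is a deterministic MDP with $\mathcal O(n^2)$ states and rewards in $[-1,0]$ in which $L(V^*,\cdot)$ has a local maximizer that is not global and has $\loss(\pi)\ge\ga/(2(1-\ga^2))$.
\end{thm}

The PL constant may depend on the MDP. The obstruction persists under every continuous parametrization into $\Z$ that represents both this local maximizer and an optimal policy. We stress that the critic here is the dual critic $V^*$. If instead $V=V^\pi$, stationarity makes $\pi$ greedy for its own value and hence optimal.

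Part (a) of Theorem \ref{thm:main} converts approximate stationarity into a guarantee for the policy.

\begin{cor}\label{cor:alg}
Let $\ga<\ga_n$, $|R|\le(1-\ga)B$ and $\|V_k\|_\infty\le B$ for all $k$. Let $\beta>0$ be a Lipschitz constant of $\nabla_zL(V,\cdot)$ on $\Z$ for all $\|V\|_\infty\le B$, and put $\Gamma_N=\sum_{k<N}\|V_{k+1}-V_k\|_\infty$. Algorithm \ref{alg} with $\eta_z=1/\beta$ satisfies
\[
\frac1N\sum_{k=1}^N\loss(\pi_{k+1})\le\frac{K_n(\ga)}N\sum_{k=1}^N\err(V_k)
+\frac{H_n}{\nu}\sqrt{\frac{32\beta(|\state|+1)(3B+\Gamma_N)}{N}}\,.
\]
\end{cor}

Such a $\beta$ exists because $L$ is a polynomial. We outline the argument for the two theorems here, and the appendix contains the full proofs.

\textit{Proof sketch.}
Charge each action its disadvantage relative to $V^*$, so that costs are nonnegative and optimal actions are free. Let $W_j=V^*-T_\pi^jV$ and $M_j=\max_sW_j(s)$. The gradient at a state $s$ averages comparisons made on the horizons $1,\dots,n$. At a stationary point, at least one of these horizons $j$ does not favor the optimal action, and so $W_j(s)\le\ga M_{j-1}$. If $j<i$, cutting an $i$-step rollout after $j$ steps gives
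\[
W_i(s)\le\ga M_{j-1}+\ga^jM_{i-j}\,.
\]
We solve this recursion and find that the worst choice is always $j=2$. A cost of $1$ can therefore justify the cost sequence $\ga,0,\ga,0,\dots,\ga,0,1$. A state met at the start of a rollout will pay up to $p_n(\ga)$ to avoid that sequence. Errors are thus fed back with gain $p_n$, which explains the factor $1/(1-p_n)$.

For the converse, we attach a path to each decision state so that most rollouts reach it with a prescribed number of steps remaining. Stacking copies of the worst sequence gives Theorem \ref{thm:main}(b). When $p_n>1$, a single copy can be closed into a loop that sustains itself with no critic error, which gives Theorem \ref{thm:pl}. \hfill\qedsymbol

\paragraph{Extension to Trimmed Gradients}
The policy gradient of (\ref{eq:L}) has one score term $\nabla\log\pi(a_t\mid s_t)$ for each $t=0,\dots,n-1$. The \textit{$d$-trimmed} update keeps only the terms with $t\le n-d$, so every differentiated action is judged on at least $d$ steps. We call $z\in\Z$ a $d$-trimmed rest point if the projected policy step along this direction leaves $\pi$ unchanged.

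\begin{thm}\label{thm:trim}
Let $2\le d\le n$. If $n\le d+1$ or $\ga^{d+1}\le(1-\ga)(1-\ga^2)$, then every $d$-trimmed rest point satisfies
\[
\loss(\pi)\le\frac{\ga^d}{(1-\ga)(1-\ga^d)}\err(V)\,,
\]
and the constant is best possible. If $n\ge d+2$ and $\ga^2+\ga^{d+1}>1$, some MDP has a suboptimal $d$-trimmed rest point for $V=V^*$.
\end{thm}

For $n\ge3$, differentiating two actions ($d=n-1$) therefore gives a finite constant for every $\ga$, and this constant decays geometrically in $n$. For each $n\ge4$, differentiating three actions fails when $\ga$ is close to $1$. Arbitrarily many actions may be differentiated if $\mathcal O\big(\frac1{1-\ga}\log\frac1{1-\ga}\big)$ final steps are left out.

\section{Numerical Example}

The obstruction can be checked by hand on six states $b,b',y,y',x,o$. Let $n=4$, $\ga=0.9$, $\tau=1$, and let $\mu$ be proportional to $(20,1,1,1,3,1)$. The moves $b\to b'\to y$, $y'\to x$ and $o\to o$ are forced and free. At $y$, the agent moves to $x$ for free or pays $0.8$ to move to $y'$. At $x$, it moves to $y$ for free or pays $1$ to move to $o$. Never paying is optimal, and we use the exact critic $V=V^*=0$.

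Under the policy that always pays, the gains from paying on the horizons $1,2,3,4$ are
\[
(-0.8,\ 0.1,\ -0.71,\ -0.71)\ \text{ at }y\,,\qquad(-1,\ -0.28,\ -0.28,\ 0.449)\ \text{ at }x\,.
\]
Up to the factor $1/27$, the discounted visitation weights of these horizons are $(0,16.2,0.9,1)$ at $y$ and $(0.729,0.81,0.9,3)$ at $x$. The weighted gains are $0.271$ and $0.1392$. Both are positive, so always paying is a strict local maximizer. Table \ref{tab:K} lists some values of (\ref{eq:K}).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccccc@{}}
\toprule
$n$ & $1$ & $2,3$ & $4,5$ & $6,7$ & $\to\infty$\\
\midrule
Critical discount factor & $1$ & $1$ & $0.755$ & $0.724$ & $0.707$\\
Ratio at $\ga=0.7$ & $2.33$ & $3.20$ & $5.75$ & $9.44$ & $24.5$\\
Ratio at $\ga=0.99$ & $99$ & $4925$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Thresholds and worst-case ratios, rounded.}\label{tab:K}
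\end{table}

\section{Conclusion and Future Works}

We determined the exact worst-case loss of the actor in the multi-step primal-dual formulation. Longer rollouts never improve it, and from four steps onward it is unbounded at the discount factors commonly used in practice. The same threshold decides the dual PL condition at the optimal critic. Trimming the gradient restores the benefit of lookahead.

Our results use a tabular dual player with exact gradients, and they do not assert that the critic converges. The trimmed update is not a gradient in general, and we have bounded only its rest points. Future work could study its convergence, as well as the exact constant when restarts follow the discounted occupancy of the current policy.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22, 2021.

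\bibitem[Bertsekas(2019)]{bertsekas2019}
D.~Bertsekas. \emph{Reinforcement Learning and Optimal Control}. Athena Scientific, 2019.

\bibitem[Bhandari and Russo(2024)]{bhandari2024}
J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 72, 2024.

\bibitem[Dai et~al.(2018)]{dai2018}
B.~Dai, A.~Shaw, N.~He, L.~Li, and L.~Song. Boosting the actor with dual critic. In \emph{International Conference on Learning Representations}, 2018.

\bibitem[DeWeese and Qu(2026)]{deweese2026}
A.~DeWeese and G.~Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. \emph{arXiv:2605.10909}, 2026.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, L.~Shen, Y.~Xu, and B.~Wang. Provably efficient convergence of primal-dual actor-critic with nonlinear function approximation. \emph{arXiv:2202.13863}, 2022.

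\bibitem[Efroni et~al.(2018)]{efroni2018}
Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor. Beyond the one-step greedy approach in reinforcement learning. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Hansson and Wahlberg(2026)]{hansson2026}
A.~Hansson and B.~Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. \emph{arXiv:2605.22965}, 2026.

\bibitem[Hu et~al.(2026)]{hu2026}
J.~Hu, Z.~Yu, and L.~Xia. Policy optimization in finite-horizon Markov decision processes. \emph{arXiv:2612.26733}, 2026.

\bibitem[Kleinberg and Oren(2014)]{kleinberg2014}
J.~Kleinberg and S.~Oren. Time-inconsistent planning: A computational problem in behavioral economics. In \emph{ACM Conference on Economics and Computation}, 2014.

\bibitem[Ng et~al.(1999)]{ng1999}
A.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

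\bibitem[Nouiehed et~al.(2019)]{nouiehed2019}
M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Pardo et~al.(2018)]{pardo2018}
F.~Pardo, A.~Tavakoli, V.~Levdik, and P.~Kormushev. Time limits in reinforcement learning. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Scherrer and Lesner(2012)]{scherrer2012}
B.~Scherrer and B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Singh and Yee(1994)]{singh1994}
S.~Singh and R.~Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 1994.

\bibitem[Strotz(1955)]{strotz1955}
R.~Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23, 1955.

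\bibitem[Sun et~al.(2018)]{sun2018}
W.~Sun, J.~A. Bagnell, and B.~Boots. Truncated horizon policy search: Combining reinforcement learning and imitation learning. In \emph{International Conference on Learning Representations}, 2018.

\end{thebibliography}

\appendix

\section{Notations and auxiliary Lemmas}

\subsection{Notations}

Adding a constant to $V$ does not change $L$ on $\Z$. We may therefore assume that $e=V^*-V$ has minimum $0$ and maximum $E=\err(V)$. Define the cost
\[
c(s,a)=V^*(s)-R(s,a)-\ga P_{s,a}V^*\ge0\,,
\]
which vanishes at $a=\pi^*(s)$, and let $c_\pi$ be its mean under $\pi$. For $z=(\alpha,\pi)$, put
\begin{align*}
&C_j=\sum_{t=0}^{j-1}(\ga P_\pi)^tc_\pi\,,\qquad W_j=V^*-T_\pi^jV=C_j+(\ga P_\pi)^je\,,\qquad M_j=\max_sW_j(s)\,,\\
&Q_j(s,a)=c(s,a)+\ga P_{s,a}W_{j-1}\,,\qquad w_j(s)=\ga^{n-j}(\alpha P_\pi^{n-j})(s)\quad(1\le j\le n)\,.
\end{align*}
Thus $w_j(s)$ is the discounted probability of visiting $s$ with $j$ steps remaining, and $w_n(s)\ge\nu$. We have $M_0=E$ and $W_j(s)=\sum_a\pi(a\mid s)Q_j(s,a)$. The vectors $C_j$ increase to $C_\infty=V^*-V^\pi$, and $0\le C_j\le W_j$. Since also $W_i=C_j+(\ga P_\pi)^jW_{i-j}$ for $j\le i$,
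\begin{equation}\label{eq:cut}
W_i(s)\le W_j(s)+\ga^jM_{i-j}\quad(j<i)\,,\qquad W_i(s)\le W_j(s)+\ga^iE\quad(j\ge i)\,.
\end{equation}
Likewise $C_\infty=C_j+(\ga P_\pi)^jC_\infty$. So if $\bar s$ maximizes $C_\infty$, then
\begin{equation}\label{eq:loss}
(1-\ga^j)\loss(\pi)\le W_j(\bar s)\qquad(j\ge1)\,.
\end{equation}
The product rule applied to $T_\pi^nV$ gives
\begin{equation}\label{eq:grad}
\frac{\partial L}{\partial\pi(a\mid s)}=\sum_{j=1}^nw_j(s)\big(V^*(s)-Q_j(s,a)\big)\,,\qquad
\frac{\partial L}{\partial\alpha(s)}=e(s)-W_n(s)\,.
\end{equation}

\subsection{Proof of Lemma \ref{lem:horizon}}

\begin{lem}\label{lem:horizon}
For every state $s$,
\begin{equation}\label{eq:avg}
\sum_{j=1}^nw_j(s)\big(W_j(s)-\ga M_{j-1}\big)\le\gap(V,z)\,.
\end{equation}
Hence, with $\varepsilon=\gap(V,z)/\nu$, there is $j=j(s)\in\{1,\dots,n\}$ such that $W_j(s)\le\ga M_{j-1}+\varepsilon$.
\end{lem}

\begin{proof}
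Let $z'$ agree with $z$, except that it plays $\pi^*(s)$ at $s$. By (\ref{eq:grad}),
\[
\langle\nabla_zL,z'-z\rangle=\sum_jw_j(s)\big(W_j(s)-Q_j(s,\pi^*(s))\big)\,.
\]
Since $Q_j(s,\pi^*(s))\le\ga M_{j-1}$, this gives (\ref{eq:avg}). The second claim follows because the weights are nonnegative and sum to at least $\nu$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:f}}

Recall that $\rho=\ga/(1-\ga^2)$. For $i\ge1$, let $r(i)=2\lfloor(i-1)/2\rfloor$ and
\[
f_i=1\ \text{ if }\ga\le\varphi\,,\qquad f_i=\rho-(\rho-1)\ga^{r(i)}\ \text{ if }\ga>\varphi\,.
\]
In both cases $1=f_1\le f_2\le\cdots$ and $\ga f_{n-1}=\max\{\ga,p_n\}$.

\begin{lem}\label{lem:f}
For $2\le j<i$, we have $\ga f_{j-1}+\ga^jf_{i-j}\le f_i$. For $j\ge2$, we have $\ga f_{j-1}\le\rho(1-\ga^j)$.
\end{lem}

\begin{proof}
If $\ga\le\varphi$, the claims follow from $\ga+\ga^2\le1$ and $\ga=\rho(1-\ga^2)$. Let $\ga>\varphi$. The latter identity gives
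\[
f_i-\ga f_{j-1}-\ga^jf_{i-j}=\rho\ga(\ga-\ga^{j-1})-(\rho-1)X\,,\qquad
X=\ga-\ga^{1+r(j-1)}+\ga^{r(i)}-\ga^{j+r(i-j)}\,.
\]
We have $0<\rho-1\le\rho\ga$, since $\rho(1-\ga)=\ga/(1+\ga)<1$. It thus suffices to show $X\le\ga-\ga^{j-1}$.

If $j$ is even, then $r(j-1)=j-2$ and $j+r(i-j)=r(i)$, so equality holds. If $j$ is odd, then $r(j-1)=j-3$, $r(i)\ge i-2$ and $j+r(i-j)\le i-1$. Hence
\[
X\le\ga-\ga^{j-2}+(1-\ga)\ga^{i-2}\le\ga-\ga^{j-2}+(1-\ga)\ga^{j-2}=\ga-\ga^{j-1}\,.
\]
The second claim follows from the first by letting $i\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:M}}

\begin{lem}\label{lem:M}
Let $\bar M=\max_{1\le i\le n-1}M_i$ and $A=\ga\bar M+\ga E+\varepsilon$. For every $\ga\in(0,1)$,
\[
M_i\le Af_i+(i-1)\varepsilon/2\qquad(1\le i\le n-1)\,.
\]
\end{lem}

\begin{proof}
We use induction on $i$. Fix $s$, take $j=j(s)$ from Lemma \ref{lem:horizon}, and apply (\ref{eq:cut}).

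If $j=1$, then $W_1(s)\le\ga E+\varepsilon\le A$, and $W_i(s)\le\ga E+\varepsilon+\ga M_{i-1}\le A$ for $i\ge2$.

If $j\ge\max\{2,i\}$, then $W_i(s)\le\ga M_{j-1}+\varepsilon+\ga^iE\le A$. These two cases suffice when $i=1$, and both give the claim because $f_i\ge1$.

If $2\le j<i$, the induction hypothesis gives
\[
W_i(s)\le\ga M_{j-1}+\ga^jM_{i-j}+\varepsilon\le A(\ga f_{j-1}+\ga^jf_{i-j})+\frac{(j-2)+(i-j-1)+2}{2}\,\varepsilon\,.
\]
Lemma \ref{lem:f} completes the step.
\end{proof}

\subsection{Proof of Lemma \ref{lem:clock}}\label{app:format}

All our examples have the following form. Transitions are deterministic. Each of the \textit{decision states} $s_1,\dots,s_I$ has a \textit{free} action with reward $0$ and a \textit{paid} action with negative reward. Every other state has one action, with reward $0$. Hence $V^*=0$ and $c=-R$. There are an absorbing state $o$ and a state $u$ that moves to $o$. The critic is $V=-E\one_u$, with $E\in\{0,1\}$. An action leads to a state \textit{in $t$ steps} if it passes through $t-1$ single-action states used for no other purpose. We write $\pi^\circ$ for the policy that always pays.

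Each $s_i$ carries a label $h_i\in\{1,\dots,n\}$. We call a policy \textit{ordered} if, under it, $s_i$ cannot be reached from $s_1,\dots,s_{i-1}$, and a return from $s_i$ to itself takes at least $h_i$ steps. The gain from paying on the labelled horizon is
\[
D_i(\pi)=Q_{h_i}(s_i,\text{free})-Q_{h_i}(s_i,\text{paid})\,.
\]

We complete the MDP as follows. For each $i$, add a path of $n-h_i$ new states leading to $s_i$, and call its first state $b_i$, with $b_i=s_i$ if $h_i=n$. Add also a path of $n$ new states leading to $s_I$, with first state $b_0$. This changes no $Q_j$ at the old states. For $\delta>0$, set
\[
\mu\propto\sum_{i=0}^I\delta^i\one_{b_i}+\delta^{I+1}\one\,,\qquad\alpha_\delta=\tau\mu+(1-\tau)\one_u\,.
\]

\begin{lem}\label{lem:clock}
Let $\alpha=\alpha_\delta$ and $1\le d\le\min_ih_i$. As $\delta\to0$, we have $\mu(b_0)\to1$ and, uniformly over ordered policies,
\[
\sum_{j=d}^nw_j(s_i)\big(Q_j(s_i,\text{\rm free})-Q_j(s_i,\text{\rm paid})\big)=\tau\delta^i\big(\ga^{n-h_i}D_i(\pi)+\mathcal O(\delta)\big)\,.
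\]
\end{lem}

\begin{proof}
The normalizing constant of $\mu$ is $1+\mathcal O(\delta)$. Consider the times $0,\dots,n-1$. Rollouts from $u,b_0,\dots,b_{i-1}$ do not visit $s_i$ at these times. A rollout from $b_i$ visits $s_i$ exactly once, at time $n-h_i$. All other starting states have total mass $\mathcal O(\delta^{i+1})$. Hence $w_j(s_i)=\tau\delta^i(\ga^{n-h_i}\one\{j=h_i\}+\mathcal O(\delta))$. The $Q_j$ are bounded independently of $\pi$ and $\delta$, which gives the claim.
\end{proof}

\section{Convergence analysis for the full gradient}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
Let $q=\ga f_{n-1}=\max\{\ga,p_n\}<1$. By Lemma \ref{lem:M}, $\bar M\le Af_{n-1}+(n-2)\varepsilon/2$. Substituting this in the definition of $A$ gives
\[
A\le\frac{\ga E+n\varepsilon/2}{1-q}\,.
\]
Apply (\ref{eq:loss}) with $j=j(\bar s)$. If $j=1$, then $\loss(\pi)\le(\ga E+\varepsilon)/(1-\ga)$. If $j\ge2$, Lemmas \ref{lem:M} and \ref{lem:f} give
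\[
\loss(\pi)\le\frac{\ga Af_{j-1}+j\varepsilon/2}{1-\ga^j}\le\rho A+\frac{n\varepsilon}{2(1-\ga^2)}
\le\frac{\rho\ga}{1-q}E+\frac{n\varepsilon}{2(1-\ga^2)}\cdot\frac{1+\ga}{1-q}\,.
\]
In both cases the coefficient of $\varepsilon$ is at most $H_n$. The coefficient of $E$ is at most $\max\{\ga/(1-\ga),\rho\ga/(1-q)\}$. This equals $K_n(\ga)$, because $\rho\le1$ and $q=\ga$ when $\ga\le\varphi$, while $\rho>1$ and $q=p_n\ge\ga$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
We use the form of Appendix \ref{app:format} with $E=1$, and fix $\theta\in(0,1)$. We first construct examples with the following property.
\begin{itemize}
\item[($*$)] Every policy is ordered. Each $D_i(\pi)$ depends only on the actions at $s_1,\dots,s_{i-1}$, and it is positive when all these states pay.
\end{itemize}

\textit{The case $\ga\le\varphi$.} There is one decision state $v$, with label $1$. Its free action leads to $u$. Its paid action costs $\theta\ga$ and stays at $v$. Then $D_1=(1-\theta)\ga$, so ($*$) holds. Under $\pi^\circ$ we have $C_\infty(v)=\theta\ga/(1-\ga)$, which exceeds $K$ for $\theta$ near $1$.

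\textit{The case $\ga>\varphi$.} Fix $J\ge1$, and set $A_0=\ga$ and $A_{\ell+1}=\theta^2p_nA_\ell+\ga$. Let $x_0$ be a single-action state that moves to $u$, and write $y_{\ell,0}=x_\ell$. For $0\le\ell<J$ and $1\le i\le m$, the decision states are as follows.
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
State & Free action leads to & Paid action costs & Paid action leads to & Label\\
\midrule
$y_{\ell,i}$ & $x_\ell$ & $\theta\ga A_\ell$ & $y_{\ell,i-1}$ in two steps & $2$\\
$x_{\ell+1}$ & $y_{\ell,m}$ & $\theta^2p_nA_\ell$ & $u$ & $2m+2$\\
$v$ & $x_J$ & $\theta\ga A_J$ & $v$ in two steps & $2$\\
\bottomrule
\end{tabular}
\end{center}
List them as $y_{0,1},\dots,y_{0,m},x_1,y_{1,1},\dots,y_{1,m},x_2,\dots,x_J,v$. Apart from the two-step loop at $v$, a decision state can reach only earlier ones. So every policy is ordered, and $D_i$ depends only on earlier decisions.

Suppose that all earlier states pay. Then $W_1(x_\ell)=A_\ell$ for $\ell=0$ and for every earlier $x_\ell$. The gain is therefore $(1-\theta)\ga A_\ell$ at $y_{\ell,i}$ and $(1-\theta)\ga A_J$ at $v$. At $x_{\ell+1}$, the paid action has $Q_{2m+2}=\theta^2p_nA_\ell$, since $W_j(u)=0$ for $j\ge1$. The free action has
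\[
Q_{2m+2}=\ga W_{2m+1}(y_{\ell,m})=\Big(\theta\sum_{i=1}^m\ga^{2i}+\ga^{2m+1}\Big)A_\ell\ge\theta p_nA_\ell\,.
\]
This proves ($*$). Under $\pi^\circ$,
\[
C_\infty(v)=\theta\rho A_J\longrightarrow\rho\ga\sum_{\ell=0}^Jp_n^\ell\qquad(\theta\to1)\,.
\]
The right side tends to $K_n(\ga)$ as $J\to\infty$, also when $p_n\ge1$. Choose $J$ and then $\theta$ so that $C_\infty(v)>K$.

\textit{Uniqueness.} In either case, let $(\alpha,\pi)$ be stationary. By (\ref{eq:grad}), $\partial L/\partial\alpha(s)$ equals $1$ at $u$ and is at most $0$ elsewhere. Hence $\alpha=\alpha_\delta$. Take $\delta$ so small that the error term in Lemma \ref{lem:clock}, with $d=1$, is less than $\ga^{n-h_i}D_i(\pi^\circ)$ in absolute value for all $i$. If $\pi$ pays at $s_1,\dots,s_{i-1}$, then ($*$) and (\ref{eq:grad}) show that the paid action at $s_i$ has the strictly larger partial derivative. Stationarity forces $\pi$ to pay at $s_i$. By induction, $\pi=\pi^\circ$. A maximizer of $L(V,\cdot)$ exists and is stationary, so $z=(\alpha_\delta,\pi^\circ)$ is both the maximizer and the only stationary point.

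We have $\loss(\pi^\circ)\ge C_\infty(v)>K$. For small $\delta$, we also have $\mu C_\infty\ge\mu(b_0)\ga^nC_\infty(v)>\ga^nK$.

\textit{Saddle point.} Apply potential shaping \citep{ng1999}, replacing $R(s,a)$ by $R(s,a)+\ga P_{s,a}V-V(s)$. Every value function decreases by $V$, and the new Lagrangian is $L'(U,\cdot)=L(U+V,\cdot)-(1-\ga^n)\mu V$. The critic $U=0$ therefore has all the properties just proved. The function $L'(\cdot,z)$ is affine, and its gradient $g$ is orthogonal to the constants. It is constant on $\mathcal F=g^\perp$, so $(0,z)$ is a saddle point on $\mathcal F\times\Z$.
\end{proof}

For the exponential estimate stated after Theorem \ref{thm:main}, let $p_n>1$ and fix $\theta\in[1/2,1)$ with $\theta^2p_n>1$. The example has $\mathcal O(n^2J)$ states, and $A_J\ge\ga(\theta^2p_n)^J$. Omit the shaping, and divide the rewards and the critic by $A_J$. The rewards then lie in $[-1,0]$, the critic error is $1/A_J$, and the loss is at least $\theta\rho$.

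\subsection{Proof of Theorem \ref{thm:pl}}

\begin{proof}
Here $E=0$, $W_j=C_j$ and $\Phi(V^*)-L(V^*,z)=\alpha C_n$.

\textit{Stationary points are optimal when $\ga\le\ga_n$.} For $\ga<\ga_n$, this follows from Theorem \ref{thm:main}(a). Let $\ga=\ga_n<1$, and let $z$ be stationary. Then $\bar M=M_{n-1}$, $A=\ga\bar M$ and $Af_{n-1}=\bar M$. Suppose that $\bar M>0$, and choose $s$ with $W_{n-1}(s)=\bar M$. The term $j=n$ in (\ref{eq:avg}) is positive, and the terms $j=1$ and $j=n-1$ are nonnegative. So $W_j(s)<\ga M_{j-1}$ for some $2\le j<n-1$. By (\ref{eq:cut}) and Lemmas \ref{lem:M} and \ref{lem:f},
\[
\bar M<\ga M_{j-1}+\ga^jM_{n-1-j}\le Af_{n-1}=\bar M\,,
\]
a contradiction. Hence $c_\pi=0$.

\textit{The PL condition holds when $\ga\le\ga_n$.} The quantity $\alpha C_n$ is bounded on $\Z$ and vanishes when $M_1=0$. It thus suffices to bound the slope away from zero on $\{M_1>0\}$. We may assume that this set is nonempty. Let $c_0$ be the smallest positive cost.

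On the compact set $\{M_1\ge(1-\ga)c_0/2\}$, the gap is continuous and positive, and $\slope\ge\gap/\mathrm{diam}\,\Z$. If instead $0<M_1<(1-\ga)c_0/2$, then $W_j\le c_0/2$ for all $j$. Choose $(s,a)$ with $\pi(a\mid s)c(s,a)>0$. Then $Q_j(s,a)-Q_j(s,\pi^*(s))\ge c_0/2$ for all $j$. Moving probability from $a$ to $\pi^*(s)$ is feasible, so (\ref{eq:grad}) gives $\slope\ge\nu c_0/(2\sqrt2)$.

\textit{Failure when $\ga>\ga_n$.} Choose $\theta\in(1/2,1)$ with $\theta p_n>1$. We use the form of Appendix \ref{app:format} with $E=0$ and the decision states $x,y_1,\dots,y_m,v$, in this order. Write $y_0=x$.
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
State & Free action leads to & Paid action costs & Paid action leads to & Label\\
\midrule
$x$ & $y_m$ & $1$ & $o$ & $2m+2$\\
$y_i$ & $x$ & $\theta\ga$ & $y_{i-1}$ in two steps & $2$\\
$v$ & $x$ & $\theta\ga$ & $v$ in two steps & $2$\\
\bottomrule
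\end{tabular}
\end{center}
The completed MDP has $\mathcal O(n^2)$ states, and $\pi^\circ$ is ordered. Under $\pi^\circ$, the gain is $(1-\theta)\ga$ at each $y_i$ and at $v$. At $x$ it is $\ga W_{2m+1}(y_m)-1\ge\theta p_n-1>0$.

By Lemma \ref{lem:clock}, for small $\delta$ the paid action has the strictly larger partial derivative at every decision state. So $\pi^\circ$ is a strict local minimizer of $\pi\mapsto\alpha_\delta C_n=\tau\mu C_n$. Every feasible $\alpha$ satisfies $\alpha C_n\ge\tau\mu C_n$. Hence $(\alpha_\delta,\pi^\circ)$ is a local maximizer of $L(V^*,\cdot)$, and its slope is zero. It is not global, because $\tau\mu C_n>0$, so the PL condition fails. Its loss is at least $C_\infty(v)=\theta\rho$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:alg}}

\begin{proof}
We follow the standard analysis of projected gradient ascent. Let $d_k=z_{k+1}-z_k$. The projection satisfies $\langle\nabla_zL(V_k,z_k)-\beta d_k,z-z_{k+1}\rangle\le0$ for all $z\in\Z$. Together with smoothness, this yields
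\[
L(V_k,z_{k+1})-L(V_k,z_k)\ge\tfrac\beta2\|d_k\|^2\,,\qquad
\gap(V_k,z_{k+1})\le2\beta\|d_k\|\,\mathrm{diam}\,\Z\,.
\]
By (\ref{eq:L}), $L$ is $2$-Lipschitz in $V$ for the supremum norm, and $|L(V_k,z)|\le3B$. Summing the first inequality therefore gives $\frac\beta2\sum_k\|d_k\|^2\le6B+2\Gamma_N$. Since $(\mathrm{diam}\,\Z)^2\le2(|\state|+1)$, the Cauchy-Schwarz inequality gives
\[
\frac1N\sum_{k=1}^N\gap(V_k,z_{k+1})\le\sqrt{\frac{32\beta(|\state|+1)(3B+\Gamma_N)}{N}}\,.
\]
Now apply Theorem \ref{thm:main}(a) to each pair $(V_k,z_{k+1})$ and average.
\end{proof}

\section{Extension to Trimmed Gradients}

The score term at time $t$ corresponds to the term $j=n-t$ in (\ref{eq:grad}), up to a quantity that does not depend on the action. Thus $z$ is a $d$-trimmed rest point exactly when each $\pi(\cdot\mid s)$ is supported on the minimizers of $\sum_{j=d}^nw_j(s)Q_j(s,\cdot)$.

\subsection{Proof of Theorem \ref{thm:trim}}

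\begin{proof}
\textit{Upper bound.} Let $M=\max_{d-1\le i\le n-1}M_i$. As in Lemma \ref{lem:horizon}, each state $s$ has an index $j(s)\in\{d,\dots,n\}$ with $W_{j(s)}(s)\le\ga M$. By (\ref{eq:loss}), $\loss(\pi)\le\ga M/(1-\ga^d)$. It remains to prove that $M\le\ga^{d-1}E/(1-\ga)$.

Let $i$ be the smallest index in $\{d-1,\dots,n-1\}$ with $M_i=M$. Choose $s$ with $W_i(s)=M$, and put $j=j(s)$. If $j\ge i$, then (\ref{eq:cut}) gives $M\le\ga M+\ga^{d-1}E$, as required. This is always the case when $n\le d+1$.

Suppose now that $j<i$ and $\ga^{d+1}\le(1-\ga)(1-\ga^2)$. Then $\ga+\ga^d\le1$. Indeed, this is immediate if $\ga\le\varphi$, and otherwise it follows from $1-\ga^2<\ga$. By (\ref{eq:cut}),
\begin{equation}\label{eq:trim}
(1-\ga)M\le\ga^dM_{i-j}\,.
\end{equation}
Hence $M_{i-j}\ge M$, and the minimality of $i$ forces $1\le i-j<d-1$. The second inequality in (\ref{eq:cut}), applied at every state, now gives $M_{i-j}\le\ga M+\ga E$. Substituting this in (\ref{eq:trim}), we obtain
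\[
\ga^2(1-\ga)M\le(1-\ga-\ga^{d+1})M\le\ga^{d+1}E\,,
\]
which is the required bound.

\textit{Sharpness.} Use the form of Appendix \ref{app:format} with $E=1$, decision states $x_1,\dots,x_J,v$, and all labels equal to $d$. Fix $\theta\in(0,1)$, and set $A_0=\ga^{d-1}$ and $A_{\ell+1}=\theta\ga A_\ell+\ga^{d-1}$. A single-action state $x_0$ leads to $u$ in $d-1$ steps. At $x_{\ell+1}$, the free action leads to $x_\ell$, and the paid action costs $\theta\ga A_\ell$ and leads to $u$ in $d-1$ steps. At $v$, the free action leads to $x_J$, and the paid action costs $\theta\ga A_J$ and leads back to $v$ in $d$ steps.

The policy $\pi^\circ$ is ordered and has $W_{d-1}(x_\ell)=A_\ell$. The gains are therefore $(1-\theta)\ga A_\ell>0$ for $\ell=0,\dots,J$. By Lemma \ref{lem:clock}, $(\alpha_\delta,\pi^\circ)$ is a $d$-trimmed rest point for small $\delta$. Its loss is at least $\theta\ga A_J/(1-\ga^d)$. This tends to the stated constant as $J\to\infty$ and $\theta\to1$.

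\textit{Failure.} Let $n\ge d+2$, and choose $\theta\in(0,1)$ with $\theta\ga^2+\ga^{d+1}>1$. Take $E=0$ and two decision states $x,y$, with labels $d+2$ and $d$. The free action at each leads to the other. The paid action at $x$ costs $1$ and leads to $o$. The paid action at $y$ costs $\theta\ga$ and leads to $x$ in $d$ steps. The policy $\pi^\circ$ is ordered. Its gains are $\theta\ga^2+\ga^{d+1}-1>0$ at $x$ and $(1-\theta)\ga>0$ at $y$. By Lemma \ref{lem:clock}, $(\alpha_\delta,\pi^\circ)$ is a $d$-trimmed rest point for small $\delta$, and its loss is at least $1$.
\end{proof}

\end{document}
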